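\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\webappendix}[2]{\section*{Web Appendix #1: #2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Identifiability and Stability of the Rectified Fisher-Bingham Model Without Interior Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the identifiability theorem for the rectified and renormalized Fisher-Bingham model of compositional data with zeros. The existing proof uses only compositions without zeros, which become exponentially rare as the number $p$ of components grows. We show that these compositions are unnecessary. The distributions within any family of faces that covers all pairs of components identify every parameter value. In particular, two-component compositions suffice, whereas one-component compositions do not. Under an explicit generic condition, a single face with three positive components identifies the whole parameter up to relabeling of the absent components. We also establish a dimension-free stability theorem. On well-conditioned parameter classes with nontrivial zero prevalence, the Hellinger distance between observed distributions is comparable to that between latent distributions, with constants independent of $p$. Rectification therefore retains a fixed fraction of the Fisher information in every direction. For large $p$, the zero pattern and the ordering of the abundances already attain the minimax rate $p^2/n$.
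\end{abstract}

\section{Introduction}

Microbiome samples rarely contain every taxon under study. A model for relative abundances must therefore be learned mainly from compositions with exact zeros, which lie on the boundary of the simplex. Several models generate these zeros by moving a latent Gaussian vector onto the boundary \citep{butler2008,tsagris2022}, while others specify presence and abundance separately \citep{schwob2026}. For a model of the first kind, it is natural to ask whether the boundary observations determine the latent parameters, and how much precision is lost in producing them.

\citet{han2026} introduced the rectified and renormalized Fisher-Bingham (RRFB) model, in which the square root of a composition is the normalized positive part of a latent direction. Their Theorem~1 states that the observed distribution identifies the parameters. Its proof reads the latent density off the interior of the simplex, where rectification has no effect, and they note that information may still be lost when most observations contain zeros. This is the typical situation. If each of $p$ components is zero with a fixed probability and dependence is moderate, the interior has probability exponentially small in $p$. An argument confined to the interior then says little about a sample of realistic size.

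Related quantitative results concern Gaussian vectors. \citet{devroye2018} give dimension-free comparisons between total variation and parameter distances for fully observed Gaussians. \citet{daskalakis2018} estimate a Gaussian from truncated samples when the truncation set has substantial probability. \citet{wu2019} learn a rectified Gaussian with nonnegative mean from its one- and two-dimensional marginals, and \citet{yoon2020} use rank statistics in truncated Gaussian copula models. These results do not cover the RRFB model. Its latent vector is conditioned to lie on a sphere, so its marginals are not Gaussian, and renormalization makes each observed component depend on all the latent ones.

We strengthen the identifiability theorem in two ways. Theorem~\ref{thm:faces} shows that small parts of the boundary identify the parameters, even when the probabilities of the zero patterns are unknown. Theorem~\ref{thm:stable} replaces injectivity by a two-sided distance comparison whose constants do not depend on the dimension. Each contains the theorem of \citet{han2026}, which is the only earlier identifiability result for this model that we know of. Recovering latent correlations from pairwise orthant probabilities is the classical tetrachoric idea, also used by \citet{wu2019}. The additional work in Theorem~\ref{thm:stable} is to control and invert the effect of the spherical constraint, which does not vanish as $p$ grows.

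\section{Review of the RRFB Model}

Let $p\ge2$, let $A$ be a real symmetric $p\times p$ matrix, and let $\gamma\in\R^p$. The Fisher-Bingham distribution on $\mathcal S^{p-1}$ has density proportional to $\exp(-z^\top Az+\gamma^\top z)$. Let $\mathcal E$ be the set of directions with at least one positive coordinate. The RRFB model draws a Fisher-Bingham direction $Z$ conditional on $\mathcal E$ and records
\[
Y=Z^+/\|Z^+\|,\qquad Z_j^+=\max(Z_j,0).
\]
The composition is $(Y_1^2,\ldots,Y_p^2)$. Unmarked norms are Euclidean, or Frobenius for arrays. Theorem~1 of \citet{han2026} states that $(A,\gamma)$ and $(\tilde A,\tilde\gamma)$ give the same distribution of $Y$ if and only if $\tilde\gamma=\gamma$ and $\tilde A-A$ is scalar, meaning a multiple of the identity.

For a nonempty set $M\subseteq\{1,\ldots,p\}$ with complement $N$, write $k=|M|$ and $m=p-k$. The face $\mathcal S_M$ consists of the observations whose positive coordinates are exactly those in $M$. We identify it with the positive part of $\mathcal S^{k-1}$. Put $Q(y)=-y^\top A_{MM}y$, and let $b_j\in\R^k$, $j\in N$, be the columns of $2A_{MN}$. The latent directions that map to $y\in\mathcal S_M$ are $(ry,-v)$, where $v\in\R^m_{\ge0}$, $\|v\|<1$, and $r=(1-\|v\|^2)^{1/2}$. The density of $Y$ with respect to surface measure on $\mathcal S_M$ is proportional to
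\begin{equation}\label{eq:g}
g(y)=\int\exp\Big\{r^2Q(y)+r\gamma_M^\top y+r\sum_{j\in N}v_jb_j^\top y-v^\top A_{NN}v-\gamma_N^\top v\Big\}\,r^{k-2}\,dv .
\end{equation}
This is the block-norm formula of \citet[Section~3.1]{han2026} in Cartesian coordinates. When $m=0$, there is no integral and $r=1$.

\subsection{Gaussian Coordinates}

Comparisons across dimensions require a scale for the parameters. For any $\lambda$ such that $A+\lambda I_p$ is positive definite, set
\[
\Sigma=\tfrac p2(A+\lambda I_p)^{-1},\qquad \mu=p^{-1/2}\Sigma\gamma .
\]
The Fisher-Bingham distribution, dilated by $\sqrt p$, is then $\mathcal N(\mu,\Sigma)$ conditioned on having squared norm $p$. As $\lambda$ increases, $\tr\Sigma+\|\mu\|^2$ decreases from infinity to zero with negative derivative. We choose the unique $\lambda$ for which
\begin{equation}\label{eq:saddle}
\tr\Sigma+\|\mu\|^2=p .
\end{equation}
This is the saddlepoint of \citet{kume2005}. By the implicit function theorem, the correspondence between $\theta=(\mu,\Sigma)$ satisfying \eqref{eq:saddle} and $(A,\gamma)$ modulo scalar shifts is a diffeomorphism. We write $L_\theta$ for the distribution of $Z$ conditional on $\mathcal E$, and $P_\theta$ for that of $Y$.

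\section{Identifiability from Boundary Faces}

Say that two parameter pairs \emph{agree on $M$} if, for some subset of $\mathcal S_M$ of positive surface measure, they give the same conditional distribution of $Y$ on that subset. The probability of the face plays no role in this definition.

\begin{theorem}[Identifiability from boundary faces]\label{thm:faces}
Let $(A,\gamma)$ and $(\tilde A,\tilde\gamma)$ be arbitrary parameter pairs in dimension $p\ge2$.
\begin{enumerate}
\item[(a)] Let $\mathcal F$ be a family of nonempty index sets such that every pair of distinct indices lies in some $M\in\mathcal F$. The parameters agree on every $M\in\mathcal F$ if and only if $\tilde\gamma=\gamma$ and $\tilde A-A$ is scalar.
\item[(b)] Fix one set $M$. Suppose that $A_{MM}$ has at least three distinct eigenvalues and that the columns of $A_{MN}$ are nonzero and distinct up to sign. The parameters agree on $M$ if and only if $\tilde\gamma=\Pi\gamma$ and $\tilde A-\Pi A\Pi^\top$ is scalar, for some permutation matrix $\Pi$ that fixes each coordinate in $M$.
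\end{enumerate}
\end{theorem}

The theorem of \citet{han2026} follows from (a) with $\mathcal F$ consisting of the full index set. Taking all sets of size $k$ shows that the compositions with exactly $k$ positive components identify the model, for each $2\le k\le p$. This range is sharp. The faces with $k=1$ supply only $p$ probabilities, and a continuous map from a parameter space of dimension $p(p+3)/2-1>p$ into $\R^p$ cannot be injective. Identification also survives any selection of samples that depends only on the zero pattern and retains each face in $\mathcal F$ with positive probability.

When $|M|\ge3$, the condition in (b) holds for almost every $A$, and nothing is assumed about the competing parameter. Thus samples containing only three given taxa determine even the interactions among the absent taxa, up to their labels. Some condition is necessary. If $A_{MM}$ is scalar, $A_{MN}=0$, and $\gamma_M=0$, then \eqref{eq:g} is constant on the face for every $A_{NN}$ and $\gamma_N$.

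The proof continues $g$ to the complex sphere. Its exponential growth at infinity reveals $A_{MM}$ and $\gamma_M$, and the next three terms reveal $A_{MN}$, $\gamma_N$, and $A_{NN}$ in turn. Web Appendices~A and~B give the proofs of (a) and (b). Analytic continuation provides no useful error bounds, so we next turn to a different argument for stability.

\section{Dimension-Free Stability}

For $K\ge1$, let $\Theta_p(K)$ contain the parameters satisfying \eqref{eq:saddle} and
\[
K^{-1}I_p\preceq\Sigma\preceq KI_p,\qquad \|\mu\|_\infty\le K,\qquad\|\Sigma\mu\|_\infty\le K .
\]
The first two conditions bound the conditioning and keep the zero prevalences away from zero and one. The third follows, after enlarging $K$, from bounded absolute row sums of $\Sigma$. No sparsity or smallness is required. The eigenvalues of $A$ may spread over a range of order $p$, and the entries of $\gamma$ may be of order $\sqrt p$. Define
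\[
d(\theta,\tilde\theta)^2=\|\mu-\tilde\mu\|^2+\|\Sigma-\tilde\Sigma\|_\F^2,\qquad
h(P,\tilde P)^2=\int\big(\sqrt{dP}-\sqrt{d\tilde P}\big)^2 .
\]
The \emph{rank pattern} of $Y$ is the collection of indicators $\one\{Y_i>0\}$ and $\one\{Y_i>Y_j\}$.

\begin{theorem}[Dimension-free stability]\label{thm:stable}
For every $K\ge1$ there are $c,C,p_0>0$, depending only on $K$, such that for all $p\ge2$ and $\theta,\tilde\theta\in\Theta_p(K)$,
\begin{equation}\label{eq:main}
c\min\{1,d(\theta,\tilde\theta)\}\le h(P_\theta,P_{\tilde\theta})\le h(L_\theta,L_{\tilde\theta})\le C\min\{1,d(\theta,\tilde\theta)\}.
\end{equation}
For $p\ge p_0$, the first inequality also holds for the distributions of the rank patterns. The probability under $P_\theta$ that $Y$ has no zero is at most $Ce^{-cp}$.
\end{theorem}

Any two parameters belong to a common class $\Theta_p(K)$, so \eqref{eq:main} implies global identifiability. By the last assertion, the interior contributes at most $2Ce^{-cp}$ to $h^2$, while the boundary recovers the latent distance up to a constant factor. The comparison cannot be uniform over all parameters. For example, take $A=0$ and let $\gamma$ diverge along two different rays whose first coordinates are positive and whose other coordinates are negative. The latent distributions become mutually singular, while both observed distributions converge in total variation to the same vertex.

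The proof uses the probabilities that $Y_i>0$, that $Y_i,Y_j>0$, and that $Y_i>Y_j>0$. These events are unaffected by renormalization. Web Appendix~C shows that the resulting moments equal their Gaussian values up to an explicit rank-one correction and a remainder with Lipschitz constant $O(p^{-1/2})$. Web Appendix~D inverts the correction and proves the theorem and the following corollary.

\subsection{Information and Estimation}

Let $I_{\rm obs}$ and $I_{\rm com}$ be the Fisher information matrices of $P_\theta$ and $L_\theta$, in any smooth identifiable coordinates.

\begin{corollary}\label{cor}
With constants depending only on $K$, the following hold.
\begin{enumerate}
\item[(a)] For all $p\ge2$ and $\theta\in\Theta_p(K)$, we have $cI_{\rm com}\preceq I_{\rm obs}\preceq I_{\rm com}$.
\item[(b)] If $K\ge2$ and $n\ge p\ge p_0$, then, for $n$ independent observations,
\[
c\,\frac{p^2}{n}\le\inf_{\hat\theta}\sup_{\theta\in\Theta_p(K)}\E_\theta\,d(\hat\theta,\theta)^2\le C\,\frac{p^2}{n}.
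\]
The upper bound is attained using only rank patterns. The lower bound holds even if the latent directions are observed.
\end{enumerate}
\end{corollary}

Part (a) bounds the largest fraction of missing information by $1-c$ in every dimension. This fraction governs the local convergence rate of the exact population EM iteration \citep{dempster1977}. In contrast with (b), an analysis restricted to the interior needs exponentially many samples before it is likely to have any data.

\section{Discussion}

The boundary of the simplex identifies the RRFB model without help from the interior. On the classes $\Theta_p(K)$, it also carries a dimension-free fraction of the latent information.

Several questions remain. We have not determined whether a single two-component face generically identifies the parameters up to relabeling. Theorem~\ref{thm:stable} does not give explicit constants, and its dimension-free guarantee excludes sequences in which some taxa become arbitrarily dominant or arbitrarily rare. Finally, the estimator in Corollary~\ref{cor} minimizes a moment discrepancy. We make no claim about its computational cost or about the global convergence of Monte Carlo EM.

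\section*{Supplementary Materials}

\webappendix{A}{Face Densities on the Complex Sphere}

Fix $M$ with $k\ge2$. Constants in Web Appendices~A and~B may depend on the parameters. The function $g$ in \eqref{eq:g} is entire on $\C^k$ and positive on $\R^k$. If two parameter pairs agree on $M$, then $g=\kappa\tilde g$ on a set of positive surface measure for some $\kappa>0$. By real analyticity, the equality holds on all of $\mathcal S^{k-1}$.

Call $\zeta\in\C^k\setminus\{0\}$ \emph{null} if $\zeta^\top\zeta=0$, and define
\[
y_\zeta(t)=t\zeta+\frac{\bar\zeta}{2\|\zeta\|^2t},\qquad t\in\C\setminus\{0\}.
\]
This map sends the circle $|t|^2=1/(2\|\zeta\|^2)$ into $\mathcal S^{k-1}$. The identity theorem therefore gives
\begin{equation}\label{eq:cont}
g(y_\zeta(t))=\kappa\,\tilde g(y_\zeta(t)),\qquad t\ne0 .
\end{equation}
The leading coefficient of $g$ at infinity can vanish. To deal with this, we adapt the classical uniqueness argument for asymptotic expansions in wide sectors.

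\begin{lemma}\label{lem:sector}
Suppose $m\ge1$, $\zeta$ is null, and $Q(\zeta)=1$. Put $\eta=\gamma_M^\top\zeta$. For large $R$, there is a bounded holomorphic function $U_\zeta$ on $\Omega=\{|t|>R,\ -9\pi/8<\arg t<\pi/8\}$ such that
\begin{equation}\label{eq:U}
g(y_\zeta(t))=e^{t^2+\eta t}U_\zeta(t)+O(1),\qquad |t|>R,\quad|\arg t|\le\pi/32 .
\end{equation}
If $U_\zeta(t)=O(e^{-\epsilon|t|})$ along a ray in $\Omega$ for some $\epsilon>0$, then $U_\zeta\equiv0$. The functions $U_\zeta$ and $U_{-\zeta}$ are not both identically zero.
\end{lemma}

\begin{proof}
Write $v=su$ in \eqref{eq:g}, with $u$ a unit vector, and integrate over $u$. This gives $g(y_\zeta(t))=\int_0^1\Psi(s,t)\,ds$. With the principal branch $r=(1-s^2)^{1/2}$, the function $\Psi$ is holomorphic for $s$ in the upper half-plane and continuous up to $[0,1]$. For $|t|\ge1$, we have
\[
Q(y_\zeta(t))=t^2+O(1),\qquad\gamma_M^\top y_\zeta(t)=\eta t+O(1),\qquad b_j^\top y_\zeta(t)=O(|t|).
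\]
Also $|r-1|\le|s|^2$, $|r|\le1+|s|$, and $|s|\le1+|r|$. Hence
\begin{align}
|e^{-t^2-\eta t}\Psi(s,t)|&\le C\exp\{-\Re(s^2t^2)+C|t|(|s|+|s|^2)\},\label{eq:b1}\\
|\Psi(s,t)|&\le C\exp\{\Re(r^2t^2)+C|t|(|r|+|r|^2)\}.\label{eq:b2}
\end{align}
For $t\in\Omega$, choose $\vartheta\in(0,\pi)$ with $|\vartheta+\arg t|<\pi/6$ and set
\[
U_\zeta(t)=e^{-t^2-\eta t}\int_0^{\infty e^{i\vartheta}}\Psi(s,t)\,ds .
\]
For large $R$, the right side of \eqref{eq:b1} is at most $C\exp(-|st|^2/4)$ on this ray. Thus $U_\zeta$ is independent of $\vartheta$ by Cauchy's theorem, holomorphic, and bounded.

For $|\arg t|\le\pi/32$, take $\vartheta=\pi/8$. By Cauchy's theorem, $\int_0^1\Psi\,ds$ is the integral over this ray minus the integral over $s=1+xe^{i\vartheta}$, $x\ge0$. On the latter path, $-r^2=2xe^{i\vartheta}+x^2e^{2i\vartheta}$, so $|r|^2\ge2x$ and $|\arg(-r^2t^2)|\le5\pi/16<\pi/3$. The bound \eqref{eq:b2} is then at most $C\exp(-x|t|^2/2)$. This proves \eqref{eq:U}.

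Next, the image of $\Omega$ under $w=(it)^{4/5}$ contains a right half-plane. Exponential decay in $t$ along a ray becomes superexponential decay in $w$. For every $\lambda>0$, apply the Phragm\'en--Lindel\"of principle to $e^{\lambda w}U_\zeta$, first on each side of the ray and then on the half-plane. This gives $|U_\zeta|\le Ce^{-\lambda(\Re w-w_0)}$ for $\Re w>w_0$, with $C$ and $w_0$ independent of $\lambda$. Hence $U_\zeta\equiv0$.

Finally, suppose $U_\zeta\equiv U_{-\zeta}\equiv0$, and put $H(t)=g(y_\zeta(t))$. Since $y_{-\zeta}(t)=y_\zeta(-t)$, the function $H$ is bounded near infinity on the sectors $|\arg(\pm t)|\le\pi/32$. By \eqref{eq:b2} and dominated convergence, it tends to zero along the imaginary axis. The four remaining sectors have openings less than $\pi/2$, and $|H(t)|\le Ce^{C|t|^2}$ for $|t|\ge1$. By Phragm\'en--Lindel\"of, $H$ is bounded near infinity, so it extends holomorphically there with value zero. The reflection identity $H(1/(2\|\zeta\|^2\bar t))=\overline{H(t)}$ gives the same conclusion at the origin. Thus $H\equiv0$, which contradicts the positivity of $g$ on the real sphere.
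\end{proof}

\begin{lemma}\label{lem:block}
If two parameter pairs agree on $M$, then $\tilde A_{MM}-A_{MM}$ is scalar. If $A_{MM}$ is not scalar, then also $\tilde\gamma_M=\gamma_M$.
\end{lemma}

\begin{proof}
For $m=0$, the function $\log g-\log\tilde g$ is a quadratic polynomial that is constant on the sphere. Its odd and even parts give the result, as in \citet{han2026}.

Suppose $m\ge1$ and $Q(\zeta)\ne\tilde Q(\zeta)$ for some null $\zeta$. After exchanging the parameters and rescaling $\zeta$, we may assume $Q(\zeta)=1\ge|\tilde Q(\zeta)|$. Then $\Re\tilde Q(\zeta)<1$, and \eqref{eq:g} gives $|\tilde g(y_{\pm\zeta}(t))|\le e^{(1-\epsilon)t^2}$ for some $\epsilon>0$ and all large real $t$. By \eqref{eq:cont} and \eqref{eq:U}, both $U_\zeta$ and $U_{-\zeta}$ decay exponentially, contradicting Lemma~\ref{lem:sector}. Thus $Q=\tilde Q$ on null vectors. For orthonormal real $e,f$, a real quadratic form vanishes at $e+if$ exactly when its restriction to their span is scalar. It follows that $\tilde A_{MM}-A_{MM}$ is scalar.

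Now let $\zeta$ be null with $Q(\zeta)=1$, and suppose $\eta\ne\tilde\eta$. For each choice of sign,
\[
e^{t^2\pm\eta t}U_{\pm\zeta}(t)-\kappa e^{t^2\pm\tilde\eta t}\tilde U_{\pm\zeta}(t)=O(1),\qquad|\arg t|\le\pi/32 .
\]
Choose a ray in this sector on which $\Re\{(\eta-\tilde\eta)t\}\ne0$. The function multiplying the larger exponential decays exponentially on that ray, so it vanishes identically. The other function then decays exponentially and vanishes as well. This again contradicts Lemma~\ref{lem:sector}. Therefore $\gamma_M-\tilde\gamma_M$ is orthogonal to every real plane on which $A_{MM}$ is not scalar. If $A_{MM}$ is not scalar, these planes form a nonempty open set and hence span $\R^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faces}(a)]
Scalar shifts do not change the distribution, which proves one implication. For the other, discard the singletons from $\mathcal F$. By Lemma~\ref{lem:block} and the covering assumption, $\tilde A-A$ has zero off-diagonal entries and equal diagonal entries. We may therefore assume $\tilde A=A$. Let $J$ contain the indices $i$ such that $A_{MM}$ is scalar for every $M\in\mathcal F$ containing $i$. Lemma~\ref{lem:block} gives $\tilde\gamma_j=\gamma_j$ for $j\notin J$. For $i\in J$, all off-diagonal entries in row $i$ of $A$ vanish.

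Suppose $J=\{i\}$, and choose $M\in\mathcal F$ containing $i$ and another index $j$. Evaluating $g=\kappa\tilde g$ at the coordinate vector $e_j$ gives $\kappa=1$. Since $g(e_i)$ is strictly increasing in $\gamma_i$, we obtain $\tilde\gamma_i=\gamma_i$.

Suppose instead that $J$ contains distinct $i,j$, and choose $M\in\mathcal F$ containing both. Write $(\gamma_i,\gamma_j)=a(\cos x_0,\sin x_0)$ with $a\ge0$. On the circle $y=e_i\cos x+e_j\sin x$, formula \eqref{eq:g} becomes
\[
g=\int_{[0,1]} e^{ra\cos(x-x_0)}\,\omega(dr),
\]
where $\omega$ is a finite positive measure whose support contains $1$. The $n$th Fourier coefficient $\hat g_n$ has modulus $\int I_n(ra)\,\omega(dr)$, where $I_n$ is the modified Bessel function. The bounds $(x/2)^n\le n!\,I_n(x)\le(x/2)^ne^{x^2/4}$ give $(n!\,|\hat g_n|)^{1/n}\to a/2$. If $a>0$, then $x_0$ is the unique maximizer of $g$ on the circle. Hence $g$, up to a constant factor, determines $(\gamma_i,\gamma_j)$.
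\end{proof}

\webappendix{B}{Identifiability from a Single Face}

Define the entire function $F(s)=\int_0^\infty e^{-u^2+su}\,du$. It satisfies
\begin{equation}\label{eq:F}
2F'(s)=sF(s)+1,\qquad F(s)+F(-s)=\sqrt\pi\,e^{s^2/4}.
\end{equation}
We use the Kolchin--Ostrowski theorem \citep{kolchin1968} in the following form. Let $\mathbb L$ be a field of meromorphic functions on a disc that contains $\C$ and is closed under differentiation. If meromorphic functions with derivatives in $\mathbb L$ are algebraically dependent over $\mathbb L$, then a nontrivial $\C$-linear combination of them lies in $\mathbb L$. If nonzero meromorphic functions with logarithmic derivatives in $\mathbb L$ are algebraically dependent over $\mathbb L$, then a nontrivial product of their integer powers lies in $\mathbb L$. The next proof combines this theorem with Liouville's argument that the error function is not elementary.

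\begin{lemma}\label{lem:indep}
Let $s_1,\ldots,s_n$ be holomorphic on a disc, and suppose that their squares are distinct nonconstant rational functions of $x$. Put $\mathbb K=\C(x,s_1,\ldots,s_n)$ and $\mathbb L=\mathbb K(e^{s_1^2/4},\ldots,e^{s_n^2/4})$. Then $F(s_1),\ldots,F(s_n)$ are algebraically independent over $\mathbb L$.
\end{lemma}

\begin{proof}
By \eqref{eq:F}, the derivative of $e^{-s_i^2/4}F(s_i)$ is $e^{-s_i^2/4}s_i'/2\in\mathbb L$. Algebraic dependence would therefore give
\begin{equation}\label{eq:exact}
W'=\tfrac12\sum_i a_ie^{-s_i^2/4}s_i',\qquad W\in\mathbb L,\quad a_i\in\C,
\end{equation}
with, say, $a_1\ne0$. Choose rational functions $h_1,\ldots,h_q$ forming a $\mathbb Z$-basis of the additive group generated by the $s_i^2/4$ modulo constants. The exponential of a nonconstant rational function is not algebraic, so the $e^{h_l}$ are algebraically independent over $\mathbb K$. Thus $\mathbb L$ embeds in the field of iterated formal Laurent series in these exponentials, and differentiation acts on each monomial separately.

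Put $w=s_1^2/4$, and let $J$ contain the indices for which $c_i=s_i^2/4-w$ is constant. These constants are distinct. Extract the coefficient of $e^{-w}$ in \eqref{eq:exact} and divide by $w'=s_is_i'/2$. We obtain $R\in\mathbb K$ with
\[
\frac{dR}{dw}-R=\sum_{i\in J}\frac{a_ie^{-c_i}}{s_i}.
\]
Pass to a Galois closure of the finite extension $\mathbb K/\C(w)$. Its automorphisms commute with $d/dw$. They act on $s_i=\pm2\sqrt{w+c_i}$, $i\in J$, by distinct sign characters, because no ratio $(w+c_i)/(w+c_j)$ with $i\ne j$ is a square in $\C(w)$. Averaging against the character of $s_1$ replaces $R$ by $f(w)s_1$, with $f$ rational, and gives
\[
4wf'(w)+(2-4w)f(w)=a_1 .
\]
A pole of $f$ would give a pole on the left. At $w=0$ this holds because $2-4l\ne0$ for every integer $l$. A nonzero polynomial $f$ would give a left side of positive degree. Hence $f=0$ and $a_1=0$, a contradiction.
\end{proof}

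\begin{proof}[Proof of Theorem~\ref{thm:faces}(b)]
Permuting the coordinates in $N$ leaves \eqref{eq:g} unchanged, which proves one implication. For the other, we may assume $m\ge1$ by part (a). By Lemma~\ref{lem:block} and a scalar shift, we may also assume $\tilde A_{MM}=A_{MM}$ and $\tilde\gamma_M=\gamma_M$.

Let $\zeta$ be null with $Q(\zeta)=1$, and let $y=y_\zeta(t)$ with $t\to+\infty$. Substituting $v=u/t$ in \eqref{eq:g} gives
\begin{equation}\label{eq:scaled}
t^me^{-Q(y)-\gamma_M^\top y}g(y)=\int_{\R^m_{\ge0}}k_t(u)\exp\{-\gamma_N^\top u/t-u^\top A_{NN}u/t^2\}\,du,
\end{equation}
where, with $r=(1-\|u\|^2/t^2)^{1/2}$,
\[
k_t(u)=\one\{\|u\|<t\}\,r^{k-2}\exp\Big\{-\|u\|^2Q(y)/t^2+(r-1)\gamma_M^\top y+r\sum_ju_jb_j^\top y/t\Big\}.
\]
For large $t$ we have $|k_t(u)|\le Ce^{-\|u\|^2/2}$, and $k_t(u)\to\exp(-\|u\|^2+\sum_ju_jb_j^\top\zeta)$. The other factor in \eqref{eq:scaled} is bounded on $\|u\|<t$. Dominated convergence and \eqref{eq:cont} yield
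\begin{equation}\label{eq:prod}
\prod_{j\in N}F(b_j^\top\zeta)=\kappa\prod_{j\in N}F(\tilde b_j^\top\zeta).
\end{equation}

Choose orthonormal $e_1,e_2,e_3\in\R^k$ such that the compression $\bar A$ of $A_{MM}$ to their span has distinct eigenvalues, and projection onto their span is injective on $\{0,\pm b_j,\pm\tilde b_j:j\in N\}$. The first property holds on a nonempty open set of frames and the second on a dense set. Let
\[
\omega(x)=(1-x^2)e_1+i(1+x^2)e_2+2xe_3 .
\]
This vector is null, and the only quadratic forms on the span that vanish along $\omega$ are scalar. Hence, on some disc, we can define $\zeta(x)=\omega(x)/Q(\omega(x))^{1/2}$ and $s_b(x)=b^\top\zeta(x)$. Each $s_b^2$ is rational. If it equals a constant $\lambda$, then $\bar b\bar b^\top+\lambda\bar A$ is scalar, where $\bar b$ is the projection of $b$. Since $\bar A$ has distinct eigenvalues, this forces $\lambda=0$ and $\bar b=0$. Moreover, two functions $s_b$ have the same square only if the projections agree up to sign.

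Take representatives, up to sign, of the nonzero vectors among the $b_j$ and $\tilde b_j$, including all the $b_j$. By Lemma~\ref{lem:indep}, the corresponding functions $X_b=F(s_b)$ are algebraically independent over $\mathbb L$. Each factor on the right of \eqref{eq:prod} is $F(0)$, some $X_b$, or some $\sqrt\pi e^{s_b^2/4}-X_b$. Unique factorization in the polynomial ring over $\mathbb L$ shows that the $\tilde b_j$ are a permutation of the $b_j$ and that $\kappa=1$. Relabel $N$ so that $\tilde b_j=b_j$. The kernel $k_t$ is now the same for both parameters.

Write $s_j=s_{b_j}$ and $\ell_j=F'(s_j)/F(s_j)=s_j/2+1/\{2F(s_j)\}$. The $\ell_j$ are also algebraically independent over $\mathbb L$. Subtract the two versions of \eqref{eq:scaled}, multiply by $t$, and apply dominated convergence. After division by $\prod_jF(s_j)$, we obtain $\sum_{j\in N}(\tilde\gamma_j-\gamma_j)\ell_j=0$. Thus $\tilde\gamma_N=\gamma_N$. Multiplying by $t^2$ instead, and writing $D=\tilde A_{NN}-A_{NN}$, now gives
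\[
\sum_{j\ne l}D_{jl}\ell_j\ell_l+\tfrac12\sum_jD_{jj}(1+s_j\ell_j)=0 .
\]
Algebraic independence implies $D=0$.
\end{proof}

\webappendix{C}{Expansion of the Rank Moments}

From now on, $c,C,p_0$ depend only on $K$ and may change between occurrences. We assume $p\ge p_0$ unless stated otherwise. Write $d=d(\theta,\tilde\theta)$, and let $\Delta e=e(\theta)-e(\tilde\theta)$ for any function $e$ of the parameter. The notation $e=O_*(a)$ means that
\[
\|e(\theta)\|\le Ca\quad\text{and}\quad\|\Delta e\|\le Ca\,d\qquad\text{for all }\theta,\tilde\theta\in\Theta_p(K).
\]
These bounds multiply under scalar, inner, and outer products.

\subsection*{C.1 Fourier Representation}

We compute conditional expectations by Fourier inversion, as in the usual saddlepoint method. Let $G\sim\mathcal N(\mu,\Sigma)$ and $S=\|G\|^2-p$. Put $\chi(t)=\E e^{itS}$ and
\[
V=\Var S=2\tr\Sigma^2+4\mu^\top\Sigma\mu .
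\]
Then $V=O_*(p)$ and $V\ge cp$. Multiplying the density of $G$ by $e^{itS}/\chi(t)$ gives the Gaussian density with complex parameters
\[
\Sigma(t)=(I_p-2it\Sigma)^{-1}\Sigma,\qquad\mu(t)=(I_p-2it\Sigma)^{-1}\mu .
\]
With dots denoting $t$-derivatives, $\dot\Sigma=2i\Sigma(t)^2$ and $\dot\mu=2i\Sigma(t)\mu(t)$.

Let $\tau=\sqrt p\,t$, and consider complex $|t|\le2p^{-1/3}$. The resolvent identity shows that $\Sigma(t)$ and its first two derivatives have operator norms at most $C$, and that their differences between $\theta$ and $\tilde\theta$ have Frobenius norms at most $Cd$. It also gives
\begin{equation}\label{eq:mut}
\|\Delta\mu(t)\|\le C(1+|\tau|)d,\qquad\dot\mu(t),\ddot\mu(t)=O_*(\sqrt p),\qquad\|\dot\mu(t)\|_\infty\le C(1+|\tau|).
\end{equation}
The last bound uses $\|\Sigma\mu\|_\infty\le K$ and $\|\dot\mu(t)-2i\Sigma\mu\|\le C|\tau|$. In particular, every entry of $\mu(t)$ and $\Sigma(t)$ is within $Cp^{-1/6}$ of its value at $t=0$.

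The derivative of $\log\chi$ is $i\{\tr\Sigma(t)+\mu(t)^\top\mu(t)-p\}$, which vanishes at zero by \eqref{eq:saddle}. The second derivative at zero is $-V$, and the third derivative is $O_*(p)$. Taylor's theorem gives
\begin{equation}\label{eq:chi}
\chi(\tau/\sqrt p)=e^{-V\tau^2/(2p)}+O_*(p^{-1/2}e^{-c\tau^2}),\qquad\tau\in\R,\quad|\tau|\le p^{1/6}.
\end{equation}

For measurable $f:\R^2\to[-1,1]$ and $i\ne j$, let $J_f(t)=\E[f(G_i,G_j)e^{itS}]$. Given $(G_i,G_j)=x$, the remaining coordinates are Gaussian, with a mean $\mu^\circ$ and a covariance $\Sigma^\circ$ whose eigenvalues lie in $[K^{-1},K]$. The characteristic function of their squared norm is
\[
\det(I-2it\Sigma^\circ)^{-1/2}\exp\{it\,\mu^{\circ\top}(I-2it\Sigma^\circ)^{-1}\mu^\circ\}.
\]
For real $t$, its modulus is at most $(1+4t^2/K^2)^{-(p-2)/4}$. Along the line segment from $\theta$ to $\tilde\theta$, the same bound holds. On that segment, the logarithmic derivatives of this function and of the density of $(G_i,G_j)$ are at most $C(1+t^2)(p+\|x\|^2)d$ in modulus. Consequently $J_f$ is integrable and
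\begin{equation}\label{eq:tail}
\int_{|t|>p^{-1/3}}J_f(t)\,dt=O_*(p^{-10}).
\end{equation}
Fourier inversion shows that $\E[f(G_i,G_j)\mid S=0]=\int J_f\big/\int\chi$.

\begin{lemma}\label{lem:transfer}
For every measurable $f\ge0$ on the sphere,
\begin{equation}\label{eq:transfer}
\int f\,dL_\theta\le C\,\E\big[f(G/\|G\|)\,\one\{|\|G\|-\sqrt p|\le1\}\big].
\end{equation}
Under the unconditioned Fisher-Bingham distribution, the positive and negative orthants each have probability at most $Ce^{-cp}$.
\end{lemma}

\begin{proof}
Let $j(r,z)$ be the joint density of $(\|G\|,G/\|G\|)$. For $|r-\sqrt p|\le1$,
\[
\partial_r^2\log j(r,z)=-(p-1)/r^2-z^\top\Sigma^{-1}z\ge-4-K .
\]
Hence $j(\sqrt p+u,z)+j(\sqrt p-u,z)\ge c\,j(\sqrt p,z)$ for $0\le u\le1$. The Fisher-Bingham density is $j(\sqrt p,z)$ divided by the density of $\|G\|$ at $\sqrt p$. This denominator equals $\pi^{-1}\int\chi(\tau/\sqrt p)\,d\tau$, which is at least $c$ by \eqref{eq:chi} and \eqref{eq:tail}. Integrating over $u$ proves \eqref{eq:transfer} for the unconditioned distribution.

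The variables $\sum_iG_i^+$ and $\sum_i(-G_i)^+$ have means at least $cp$ and are $\sqrt{Kp}$-Lipschitz functions of a standard Gaussian vector. By Gaussian concentration, each vanishes with probability at most $e^{-cp}$. This proves the orthant bounds. Conditioning on $\mathcal E$ therefore changes the constant in \eqref{eq:transfer} by at most a factor of two.
\end{proof}

\subsection*{C.2 The Rank-One Correction}

Define the moment vector $\mathbf m(\theta)=(\pi^Y,\rho^Y,\Gamma^Y)$ by
\begin{gather*}
\pi_i^Y=P_\theta(Y_i>0),\qquad\rho_{ij}^Y=p^{-1/2}P_\theta(Y_i>Y_j>0),\\
\Gamma_{ij}^Y=P_\theta(Y_i>0,Y_j>0)-\pi_i^Y\pi_j^Y,
\end{gather*}
for $i\ne j$, with zero diagonals. Let $\pi,\rho,\Gamma$ be the same quantities with $G$ in place of $Y$. Write $\phi$ for the standard normal density, and put
\[
\alpha_i=\frac{\mu_i}{\sqrt{\Sigma_{ii}}},\qquad\beta_i=\frac{\phi(\alpha_i)}{\sqrt{\Sigma_{ii}}},\qquad r_i=\frac{\mu_i(\Sigma^2)_{ii}}{\Sigma_{ii}},\qquad a=2\Sigma\mu-r,\qquad\Xi=\frac{aa^\top}{V}.
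\]
If $R_{ij}$ is the correlation of $G_i$ and $G_j$, the identity of \citet{plackett1954} states that
\begin{equation}\label{eq:plackett}
\Gamma_{ij}=\int_0^{R_{ij}}\phi_2(\alpha_i,\alpha_j;x)\,dx,
\end{equation}
where $\phi_2(\cdot,\cdot;x)$ is the standard bivariate normal density with correlation $x$. Let $\off$ set the diagonal of a matrix to zero.

\begin{lemma}\label{lem:expand}
We have
\begin{gather*}
\pi^Y=\pi+O_*(p^{-1/2}),\qquad\rho^Y=\rho+O_*(p^{-1/2}),\\
\Gamma^Y=\Gamma-\off(\beta_i\beta_j\Xi_{ij})+O_*(p^{-1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
The logarithm of the ratio of two Fisher-Bingham densities in the class is at most $Cpd$ in absolute value. Thus a probability that is uniformly at most $\epsilon$ is $O_*(p\epsilon)$. By Lemma~\ref{lem:transfer}, conditioning on $\mathcal E$ changes each probability under consideration by $O_*(p^{-10})$.

Let $\eta_{ij}(t)=(\mu_i,\mu_j,\Sigma_{ii},\Sigma_{jj},\Sigma_{ij})(t)$. The values $\eta_{ij}(0)$ lie in a fixed compact convex set of nonsingular bivariate Gaussian parameters. For each of our indicator functions $f$, the Gaussian expectation $\Phi_f(\eta)$ extends holomorphically to a fixed complex neighborhood of this set. The identity $J_f(t)=\chi(t)\Phi_f(\eta_{ij}(t))$ holds for small imaginary $t$ by exponential tilting, and hence for $|t|\le p^{-1/3}$ by analytic continuation. By \eqref{eq:tail}, the corresponding RRFB probability is
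\begin{equation}\label{eq:avg}
\int_{|\tau|\le p^{1/6}}\Phi_f(\eta_{ij}(\tau/\sqrt p))\,w(\tau)\,d\tau+O_*(p^{-10}),
\end{equation}
where $w(\tau)$ is $\chi(\tau/\sqrt p)$ normalized to have integral one on this interval. From \eqref{eq:chi},
\begin{equation}\label{eq:w}
w=O_*(e^{-c\tau^2}),\qquad\int\tau w=O_*(p^{-1/2}),\qquad\int\tau^2w=\frac pV+O_*(p^{-1/2}).
\end{equation}

Let $\Psi(t)$ be any of the arrays $\pi,\rho,\Gamma$ evaluated at $(\mu(t),\Sigma(t))$, viewing $\pi$ as a diagonal matrix. Its entries have the form $B_{ij}(t)H(\eta_{ij}(t))$, where $H$ is a fixed holomorphic function. Respectively, $B(t)$ is $I_p$, the matrix with off-diagonal entries $p^{-1/2}$, or $\off\Sigma(t)$. The last case uses \eqref{eq:plackett}, and in the first case $H$ depends only on $(\mu_i,\Sigma_{ii})$. The matrices $B,\dot B,\ddot B$ have rows and columns of norm at most $C$, and their differences have Frobenius norm at most $Cd$. Any matrix $B$ with such rows and columns satisfies
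\begin{equation}\label{eq:rows}
\big\|\big(B_{ij}\|(v_i,v_j,D_{ii},D_{jj},D_{ij})\|\big)_{ij}\big\|_\F\le C(\|v\|+\|D\|_\F)
\end{equation}
for every vector $v$ and matrix $D$. Entrywise,
\[
\ddot\Psi=\ddot BH+2\dot B\,\nabla H[\dot\eta]+B\,\nabla H[\ddot\eta]+B\,\nabla^2H[\dot\eta,\dot\eta].
\]
By \eqref{eq:mut}, $\|\dot\eta_{ij}\|\le C(1+|\tau|)$ and $\|\ddot\eta_{ij}\|\le C\sqrt p$. Also $(1+|\tau|)^2\le C\sqrt p$. With \eqref{eq:rows}, these bounds give $\|\ddot\Psi\|_\F\le C\sqrt p(1+|\tau|)$. To bound $\Delta\ddot\Psi$, change one factor at a time. A change in $B$, $\dot B$, or $\ddot B$ contributes at most $C\sqrt p\,d$. By \eqref{eq:mut} and \eqref{eq:rows}, a change in the argument of $H$ or its derivatives, or in $\dot\eta$ or $\ddot\eta$, contributes at most $C\sqrt p(1+|\tau|)d$. The same calculation gives $\dot\Psi(0)=O_*(\sqrt p)$. Therefore
\begin{equation}\label{eq:taylor}
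\Psi(\tau/\sqrt p)=\Psi(0)+\tau p^{-1/2}\dot\Psi(0)+O_*\{p^{-1/2}(1+|\tau|)^3\},
\end{equation}
and \eqref{eq:w} yields $\int\Psi w=\Psi(0)+O_*(p^{-1/2})$. This proves the first two assertions.

For the third, put $\delta(t)=\pi(t)-\pi(0)$. By \eqref{eq:avg}, up to $O_*(p^{-1/2})$,
\[
\Gamma^Y=\int\Gamma(t)w+\off\Big\{\int\delta\delta^\top w-\Big(\int\delta w\Big)\Big(\int\delta w\Big)^{\!\top}\Big\}.
\]
Differentiating the normal distribution function gives $\dot\pi_j(0)=i\beta_ja_j$. By \eqref{eq:w} and \eqref{eq:taylor}, $\int\delta\delta^\top w$ equals $-(\beta_j\beta_la_ja_l/V)_{jl}+O_*(p^{-1/2})$. The last product in the display is $O_*(p^{-1})$.
\end{proof}

\webappendix{D}{Stability of the RRFB Parameters}

\subsection*{D.1 Inverting the Moments}

\begin{lemma}\label{lem:invert}
For $p\ge p_0$ and $\theta,\tilde\theta\in\Theta_p(K)$, we have $d\le C\|\Delta\mathbf m\|$.
\end{lemma}

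\begin{proof}
Put $D=\|\Delta\mathbf m\|+p^{-1/2}d$. It suffices to show $d\le CD$, since the second term can then be absorbed for large $p$. By Lemma~\ref{lem:expand}, the differences of the three leading terms in that lemma have norm at most $CD$.

\emph{Means and variances.} Let $l_i=\frac12\log\Sigma_{ii}$. The $\alpha_i$ and $l_i$ are bounded, and $|R_{ij}|\le1-K^{-2}$. Since $\pi_i$ is the normal distribution function at $\alpha_i$, we have $\|\Delta\alpha\|\le CD$. The probability $\sqrt p\,\rho_{ij}$ is a smooth function of $(\alpha_i,\alpha_j,R_{ij},l_i-l_j)$. Its derivative in the last variable is positive, and hence at least $c$ on the relevant compact box. Thus
\[
|\Delta l_i-\Delta l_j|\le C\big(\sqrt p\,|\Delta\rho_{ij}|+|\Delta\alpha_i|+|\Delta\alpha_j|+|\Delta R_{ij}|\big).
\]
Square this, sum over $i\ne j$, and divide by $p$. Since $\|\Delta R\|_\F\le Cd$, we obtain $\sum_i(\Delta l_i-\bar l)^2\le CD^2$, where $\bar l$ is the average of the $\Delta l_i$. The constraint \eqref{eq:saddle} reads $\sum_ie^{2l_i}(1+\alpha_i^2)=p$. The mean value theorem gives weights $\omega_i\in[c,C]$ with $|\sum_i\omega_i\Delta l_i|\le C\sqrt p\,D$, so $\sqrt p\,|\bar l|\le CD$. Hence the vector with entries $e_i=|\Delta\alpha_i|+|\Delta l_i|$ has norm at most $CD$. The same bound follows for $\Delta\mu$ and the diagonal of $\Delta\Sigma$.

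\emph{Corrected covariances.} Put $s_{ij}=|\Sigma_{ij}|+|\tilde\Sigma_{ij}|$. The rows of this matrix have bounded norm. For $i\ne j$, \eqref{eq:plackett} gives
\[
\Delta\Gamma_{ij}=W_{ij}\Delta\Sigma_{ij}+O\{s_{ij}(e_i+e_j)\},\qquad W_{ij}\ge c,\qquad W_{ij}=\beta_i\beta_j+O(s_{ij}).
\]
Here $W_{ij}$ is $(\Sigma_{ii}\Sigma_{jj})^{-1/2}$ times the average of $\phi_2(\alpha_i,\alpha_j;x)$ over $x$ between $R_{ij}$ and $\tilde R_{ij}$. Next, $\|a\|_\infty\le C$ and $\|\Delta a\|\le C\sqrt p\,d$. Consequently
\[
|\Xi_{ij}|\le C/p,\qquad|\Delta\Xi_{ij}|\le C(|\Delta a_i|+|\Delta a_j|+d)/p .
\]
It follows that
\[
\Delta(\Gamma_{ij}-\beta_i\beta_j\Xi_{ij})=W_{ij}\Delta(\Sigma-\Xi)_{ij}+O\{(s_{ij}+p^{-1})(e_i+e_j)+s_{ij}|\Delta\Xi_{ij}|\}.
\]
The remainder has Frobenius norm at most $C(\|e\|+p^{-1/2}d)\le CD$. The diagonal of $\Delta\Xi$ has norm at most $Cp^{-1/2}d$. Therefore
\begin{equation}\label{eq:corr}
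\|\Delta(\Sigma-\Xi)\|_\F\le CD .
\end{equation}

\emph{Removing the correction.} Define
\[
\kappa=V-2\mu^\top a=2\tr\Sigma^2+2\mu^\top r,\qquad b=2(\Sigma-\Xi)\mu-r,\qquad u=\kappa-2\mu^\top b .
\]
Each $\mu_ir_i$ is nonnegative, so $\kappa\ge cp$. Direct substitution gives
\[
b=\kappa a/V,\qquad u=\kappa^2/V\ge cp,\qquad\Xi=bb^\top/u .
\]
We have $\|\Delta r\|\le Cd$ and $|\Delta\kappa|\le C\sqrt p\,d$. The definitions of $b$ and $u$, together with \eqref{eq:corr}, then give $\|\Delta b\|\le C\sqrt p\,D$ and $|\Delta u|\le CpD$. Since $\|b\|\le C\sqrt p$, we conclude that $\|\Delta\Xi\|_\F\le CD$. By \eqref{eq:corr}, $\|\Delta\Sigma\|_\F\le CD$.
\end{proof}

\subsection*{D.2 Variance Bounds}

\begin{lemma}\label{lem:var}
Let $s_i=\one\{Y_i>0\}$ and $o_{ij}=p^{-1/2}\one\{Y_i>Y_j>0\}$. Under $P_\theta$, every linear form in $s$ or in $o$ with coefficient norm one has variance at most $C$. If $B$ is symmetric with zero diagonal and $\|B\|_\F=1$, then for every fixed $v\in\R^p$,
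\[
\Var\{(s-v)^\top B(s-v)\}\le C(1+\|v-\pi\|^2).
\]
\end{lemma}

\begin{proof}
These statistics are scale-invariant functions of the latent vector. Applying \eqref{eq:transfer} to their squared deviations from their Gaussian means, we see that it suffices to prove the bounds with $G$ in place of $Y$. Write $G=H+(2K)^{-1/2}\xi$, where $\xi$ is standard Gaussian and $H$ is an independent Gaussian vector with covariance at most $KI_p$.

Suppose that functions $f_l$, with $|f_l|\le1$, depend on disjoint sets of coordinates of $G$. They are conditionally independent given $H$. Their conditional means are $\sqrt{2K}$-Lipschitz functions of the corresponding coordinates of $H$. The variance decomposition and the Gaussian Poincar\'e inequality give $\Var(\sum_lc_lf_l)\le C\sum_lc_l^2$. This proves the bound for $s$. For $o$, partition the ordered pairs into at most $2p$ classes of disjoint pairs. Apply the bound to each class, then use the Minkowski and Cauchy--Schwarz inequalities.

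For the quadratic form, put $\bar s=\E[s\mid H]$. Its conditional variance is at most $4\|B(\bar s-v)\|^2+2$. Its conditional mean is $(\bar s-v)^\top B(\bar s-v)$, whose gradient in $H$ has norm at most $C\|B(\bar s-v)\|$. The linear bound gives $\E\|B(\bar s-v)\|^2\le C+\|\pi-v\|^2$. Another application of the Poincar\'e inequality completes the proof.
\end{proof}

\subsection*{D.3 Hellinger Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The middle inequality in \eqref{eq:main} is data processing. The bound on the interior probability follows from Lemma~\ref{lem:transfer}, after enlarging $C$ to cover $p<p_0$.

For the lower bound, let $p\ge p_0$ and let $h$ be the Hellinger distance between the two distributions of the rank pattern. We may assume $h\le1/2$. For a function $f$ of the rank pattern, Cauchy--Schwarz gives
\[
|\Delta\E f|\le h\big\{(\Var_\theta f)^{1/2}+(\Var_{\tilde\theta}f)^{1/2}+|\Delta\E f|\big\}.
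\]
Thus $|\Delta\E f|\le Ch$ whenever both variances are at most $C$. The linear statistics in Lemma~\ref{lem:var} give $\|\Delta\pi^Y\|+\|\Delta\rho^Y\|\le Ch$. By Lemma~\ref{lem:expand}, $v=\pi^Y(\theta)$ is then within distance $C$ of both $\pi(\theta)$ and $\pi(\tilde\theta)$. For $f=(s-v)^\top B(s-v)$,
\[
\Delta\E f=\tr(B\,\Delta\Gamma^Y)-(\Delta\pi^Y)^\top B\,\Delta\pi^Y .
\]
Maximizing over the matrices $B$ in Lemma~\ref{lem:var} gives $\|\Delta\Gamma^Y\|_\F\le Ch$. Lemma~\ref{lem:invert} now yields $d\le Ch$. By data processing, the lower bound also holds for $P_\theta$.

For the upper bound, let $q$ be the log density ratio of $\mathcal N(\mu,\Sigma)$ to $\mathcal N(\tilde\mu,\tilde\Sigma)$. Its Hessian has operator norm at most $Cd$, and Gaussian moment formulas give
\[
|\E q(G)|+\Var q(G)+\E\|\nabla q(G)\|^2\le Cd^2 .
\]
On the event in \eqref{eq:transfer}, the point $\sqrt p\,G/\|G\|$ is within distance one of $G$. Hence $q(\sqrt p\,z)$ has norm at most $C(d+d^2)$ in $L^2(L_\theta)$, and by symmetry in $L^2(L_{\tilde\theta})$. Up to an additive constant, it equals $\log(dL_\theta/dL_{\tilde\theta})$. Let $\mathcal J$ be the sum of the two Kullback--Leibler divergences between the latent distributions, and let $h_L$ be their Hellinger distance. The inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ and Cauchy--Schwarz give
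\[
4h_L^2\le\mathcal J=\int q(\sqrt p\,z)\,d(L_\theta-L_{\tilde\theta})\le Ch_L(d+d^2).
\]
Since $h_L\le\sqrt2$, we obtain
\begin{equation}\label{eq:KL}
h_L\le C\min\{1,d\},\qquad\mathcal J\le Cd^2 .
\end{equation}

There remain finitely many dimensions $p<p_0$, for which constants may depend on $p$. The class $\Theta_p(K)$ is compact, so the latent log densities are uniformly bounded and Lipschitz in $\theta$. This gives the upper bound. For the lower bound, normalize $A$ to have trace zero. On the interior face, the log density ratio is $-y^\top(\Delta A)y+(\Delta\gamma)^\top y+x$ for some constant $x$. By the case $m=0$ of Lemma~\ref{lem:block}, such a function vanishes there only when all its coefficients vanish. Equivalence of norms in finite dimensions and the lower bound on the densities give $h(P_\theta,P_{\tilde\theta})\ge c(\|\Delta A\|_\F+\|\Delta\gamma\|)$. Since $\theta$ is a smooth function of $(A,\gamma)$, this is at least $cd$.
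\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), any smooth curve through $\theta\in\Theta_p(K)$ stays locally in $\Theta_p(2K)$. Both models have positive smooth densities with locally bounded logarithmic derivatives. Along a curve with velocity $v$, their squared Hellinger distances are therefore $\epsilon^2v^\top Iv/4+o(\epsilon^2)$, where $I$ is the corresponding information matrix. Apply \eqref{eq:main} and let $\epsilon\to0$.

For the upper bound in (b), let $\hat{\mathbf m}$ be the empirical version of $\mathbf m$. Each of its $O(p^2)$ entries has mean squared error at most $C/n$. Let $\hat\theta$ minimize $\|\hat{\mathbf m}-\mathbf m(\cdot)\|$ over the compact set $\Theta_p(K)$. Lemma~\ref{lem:invert} gives $d(\hat\theta,\theta)\le C\|\hat{\mathbf m}-\mathbf m(\theta)\|$, which proves the bound.

For the lower bound, consider symmetric matrices $B$ with zero diagonal and off-diagonal entries $\pm1$. Hoeffding's inequality and a net of the sphere show that at least half of them have operator norm at most $C\sqrt p$. Greedy packing in Hamming distance selects at least $e^{cp^2}$ of these, with pairwise squared Frobenius distances at least $cp^2$. Set $\mu=0$ and $\Sigma=I_p+\epsilon n^{-1/2}B$. For a small constant $\epsilon$ and $n\ge p$, these parameters lie in $\Theta_p(2)$. Their pairwise squared distances are between $c\epsilon^2p^2/n$ and $4\epsilon^2p^2/n$. By \eqref{eq:KL}, the divergences between the distributions of $n$ latent observations are at most $C\epsilon^2p^2$. For sufficiently small $\epsilon$, Fano's inequality gives a risk of at least $cp^2/n$.
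\end{proof}

\end{document}
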